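# Monotone Objectives in Bayesian Optimization under Contextual Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization under contextual uncertainty (BOCU) scores a decision by aggregating its rewards over contexts. Tay et al. (2024) generalized the distributionally robust optimization (DRO) objective by adding a multiple of its derivative in the margin. We ask which of the resulting objectives are *monotone*, that is, never rank a decision below one that it beats in every context. For integral probability metrics, optimal transport costs, and a class of $\phi$-divergences containing the whole Cressie–Read family, we prove that the only monotone ones are again DRO objectives. For the first and third classes, the smallest monotone majorant of every such objective is an explicit DRO objective, although the original need not be concave. We find sharp limits on the weight of the derivative. Finally, we show that monotonicity decides whether the heuristic UCB-BOCU-2 has sublinear regret on all finite instances.

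## 1 Introduction

In Bayesian optimization (BO) under contextual uncertainty, the reward of a decision depends on a context that the environment draws afterwards. A decision therefore has a vector of rewards, and the learner needs an *uncertainty objective* to compare such vectors. Distributionally robust BO (Kirschner et al., 2020) uses the worst expected reward $v$ over distributions within a margin $\epsilon$ of a reference. Tay et al. (2024) proposed the larger family $\alpha v+\beta\delta$, where $\delta$ is the right derivative of $v$ in the margin. It contains worst-case sensitivity and mean-risk tradeoffs, and its members with $\alpha,\beta,\epsilon>0$ were new.

These objectives can prefer less reward to more. Take three equally likely contexts, the total variation distance, and $\alpha=\beta=\epsilon=1$. A decision with rewards $(1,5,5)$ scores $-1/3$, while one that always pays nothing scores $0$. A no-regret algorithm will settle on the second. This paper asks what the derivative term can add to DRO *without* causing such reversals.

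For the commonly used distances, it adds no new kind of objective: every monotone member of the family with $\alpha>0$ is a DRO objective up to scale (Theorem 3.1). Thus monotonicity, a first-order property, forces concavity, a second-order one. We also compute the monotone repair of the other members (Theorem 3.2) and determine how large $\beta$ may be (Section 3.1). The same property settles the behavior of UCB-BOCU-2, a baseline that was competitive in the experiments of Tay et al. but had no analysis (Theorem 4.1).

**Related work.** At $\epsilon=0$, the quantity $-\delta$ is a deviation measure (Gotoh et al., 2020; 2025), and the objective is a mean-deviation model. Monotonicity of such models is well understood (Ogryczak & Ruszczyński, 1999; Rockafellar et al., 2006; Han et al., 2023). So are the monotone hulls of mean-variance and other concave criteria (Filipović & Kupper, 2007; Maccheroni et al., 2009). These results start from a convex deviation or a concave criterion. For $\epsilon>0$ neither is available: under total variation, $\delta$ involves a quantile. We know of no earlier study of this case.

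For integral probability metrics and $\epsilon=0$, Theorem 3.2 restates a duality of Husain (2020) and Zhu et al. (2021), and its extension to $\epsilon>0$ is short. The main work here concerns transport costs and $\phi$-divergences. In BO, evaluating a monotone objective at an upper confidence bound (UCB) is standard (Kirschner et al., 2020; Nguyen et al., 2021). General objectives are handled by bounding them over the whole confidence box (Inatsu, 2025). The new part of Theorem 4.1 is that the first approach fails for every non-monotone objective in our three classes.

## 2 Preliminaries

There are $n\ge2$ contexts. Let $\Delta$ be the probability simplex in $\mathbb R^n$, let $\Delta^\circ$ be its relative interior, and let $p\in\Delta^\circ$ be the reference distribution. Vector inequalities are entrywise. Write $d(q)$ for the distance from $p$ to $q$. We consider three classes of distances.

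- **Integral probability metrics (IPMs).** Here $d(q)=\|q-p\|$ for a norm on $\{z:\mathbf 1^\top z=0\}$. Examples are total variation (TV) $\|q-p\|_1$, the 1-Wasserstein metric, and the maximum mean discrepancy (MMD) of a positive definite kernel.
- **Transport costs.** Here $d(q)=\min_\pi\sum_{ij}\pi_{ij}C_{ij}$ over couplings of $p$ and $q$, where $C_{ii}=0$ and $C_{ij}>0$ for $i\ne j$. We assume neither symmetry nor a triangle inequality.
- **$\phi$-divergences.** Here $d(q)=\sum_ip_i\phi(q_i/p_i)$, where $\phi:(0,\infty)\to[0,\infty)$ is convex, $\phi(1)=0$, and $\phi(0):=\phi(0+)\le\infty$.

Call $\phi$ *regular* if it is twice continuously differentiable, $\phi''>0$, and for every $a>0$,

$$J_a(t):=\frac{\phi'(t)-\phi'(a)}{t\,\phi''(t)}\quad\text{is nondecreasing in }t>0.$$

The Cressie–Read divergences have $\phi''(t)\propto t^{k-2}$ with $k\in\mathbb R$. They are regular because $J_a'(t)=a^{k-1}t^{-k}$. They include Kullback–Leibler (KL), reverse KL, squared Hellinger, and the Pearson and Neyman $\chi^2$ divergences. Jensen–Shannon is also regular, with $J_a(t)=(1+t)[\ln(1+1/a)-\ln(1+1/t)]$.

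For a reward vector $f\in\mathbb R^n$, define

$$\mathcal U_s:=\{q\in\Delta:d(q)\le s\},\qquad v(f,s):=\min_{q\in\mathcal U_s}q^\top f .$$

The function $v(f,\cdot)$ is convex and nonincreasing, with right derivative $\delta(f,\cdot)$. The objective of Tay et al. is

$$g(f):=\alpha\,v(f,\epsilon)+\beta\,\delta(f,\epsilon),\qquad\alpha,\beta\ge0 .$$

We take $\epsilon>0$ for $\phi$-divergences and $\epsilon\ge0$ otherwise. We use four elementary facts.

1. $g(af+b\mathbf 1)=a\,g(f)+\alpha b$ for $a\ge0$ and $b\in\mathbb R$.
2. $g$ is upper semicontinuous, since $\delta$ is an infimum of difference quotients that are continuous in $f$.
3. $g$ is continuous at $0$. For $\epsilon>0$, convexity gives $|\delta|\le2\|f\|_\infty/\epsilon$. For $\epsilon=0$, the distance is at least a positive multiple of $\|q-p\|_1$.
4. If $\delta(f,\epsilon)=0$, then $v(f,\epsilon)=\lim_{s\to\infty}v(f,s)=\min_if_i$.

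We call $g$ *monotone* if $f\preceq f'$ implies $g(f)\le g(f')$. We call it a *DRO objective* if $g(f)=\min_{q\in Q}q^\top f$ for a nonempty closed convex $Q\subseteq\Delta$. DRO objectives are exactly the monotone superadditive functions that satisfy Fact 1 with $\alpha=1$ (Artzner et al., 1999).

## 3 Monotone Objectives with First Derivatives

If $\alpha=0$, Fact 1 shows that a monotone $g$ vanishes identically. If $\beta=0$, there is nothing to ask. In this section we therefore take $\alpha=1$ and $\beta>0$. All proofs are in Appendix A.

**Theorem 3.1.** *Let $d$ be an IPM, a transport cost, or a regular $\phi$-divergence. Then $g$ is monotone if and only if it is a DRO objective. For IPMs and transport costs, this holds if and only if $g=v(\cdot,\epsilon+\beta)$.*

A learner who may discard reward effectively maximizes the *monotone hull*

$$\bar g(f):=\sup_{h\preceq f}g(h),$$

which is the smallest monotone function above $g$. To describe it, say that $\ell\in\mathbb R^n$ *supports* a function $D$ at $\rho\in\Delta$ if $\ell^\top q\le D(q)$ on $\Delta$, with equality at $\rho$. Let $\mathcal L$ be the set of vectors that support $d$ at some point of $\mathcal U_\epsilon$, and put

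$$d_\epsilon(q):=\sup_{\ell\in\mathcal L}\ell^\top q .$$

This convex function continues $d$ beyond $\mathcal U_\epsilon$ by its tangent planes. It satisfies $0\le d_\epsilon\le d$.

**Theorem 3.2.** *Let $d$ be an IPM or a regular $\phi$-divergence. Then*

$$\bar g(f)=\min\{q^\top f:\ q\in\Delta,\ d_\epsilon(q)\le\epsilon+\beta\}.\tag{1}$$

*For an IPM, $d_\epsilon=d$. For a regular $\phi$-divergence and $q\in\Delta^\circ$,*

$$d_\epsilon(q)=d(q)-\min_{\rho\in\mathcal U_\epsilon\cap\Delta^\circ}B(q,\rho),$$

*where $B(q,\rho):=d(q)-d(\rho)-\nabla d(\rho)^\top(q-\rho)$ is the Bregman divergence of $d$.*

For an IPM, then, the parameters $\epsilon$ and $\beta$ act only through their sum once reward can be discarded. For the KL divergence, $d_\epsilon(q)=\max_{\rho\in\mathcal U_\epsilon}\sum_iq_i\ln(\rho_i/p_i)$.

Some condition on $\phi$ is needed in Theorem 3.1 (see Section 5). It can be dropped under a stronger dominance requirement. View a pair $(p,f)$ as a random variable on a finite probability space. Say that $g$ *respects second-order stochastic dominance* if $g(X)\ge g(Y)$ whenever $\mathbb E\,u(X)\ge\mathbb E\,u(Y)$ for all concave nondecreasing $u$. Here $X$ and $Y$ may live on different finite spaces.

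**Theorem 3.3.** *Let $d$ be any $\phi$-divergence. If $g$ respects second-order stochastic dominance, then it is a DRO objective for every $p$.*

### 3.1 Admissible Weights

For TV and MMD, Theorem 3.1 yields exact conditions on $\beta$.

**Proposition 3.4.**

1. *For TV, $g$ is monotone if and only if no $S\subsetneq[n]$ satisfies $\epsilon<2p(S)<\epsilon+\beta$.*
2. *Let $n\ge3$ and let $d$ come from a strictly convex norm, as MMD does. Let $R_-$ and $R_+$ be the minimum and maximum of $d$ on $\Delta\setminus\Delta^\circ$. Then $g$ is monotone if and only if $\epsilon+\beta\le R_-$ or $\epsilon\ge R_+$.*

The reference distribution often changes during learning, so one would like a weight that is safe for every $p$. For a $\phi$-divergence, define

$$\kappa:=\liminf_{t\downarrow0}\frac{t\,|\phi'_-(t)|}{\phi(t)}\ \text{ if }\phi(0)=\infty,\qquad\kappa:=0\ \text{ otherwise},$$

where $\phi'_-$ is the left derivative. We assume $\epsilon<\phi(0)+\lim_{t\to\infty}\phi(t)/t$, since otherwise $\mathcal U_\epsilon=\Delta$ for every $p$.

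**Theorem 3.5.** *If $g$ is monotone for every $n$ and $p$, then $\beta\le\kappa\epsilon$. For $\phi(t)=t^{-\kappa}-1+\kappa(t-1)$ with $\kappa>0$, the converse also holds.*

Table 1: Weights $\beta>0$ that give a monotone objective for every reference distribution.

| Divergence | Admissible weights |
|---|---|
| TV, KL, reverse KL, squared Hellinger, Pearson $\chi^2$, Jensen–Shannon | none |
| Neyman $\chi^2$ | $\beta\le\epsilon$ |
| Cressie–Read with $k<0$ | $\beta\le-k\epsilon$ |

## 4 The Plug-in UCB Algorithm

Now let $\alpha\ge0$ be arbitrary and let the decision set $\mathcal X$ be finite. The reward function is drawn from a centered Gaussian process on $\mathcal X\times[n]$, whose kernel matrix $K$ has unit diagonal. Write $f(x)\in\mathbb R^n$ for the reward vector of $x$. In round $t$ the learner chooses $x_t$. A context $c_t$ is then drawn independently from $p^*\in\Delta^\circ$, and the learner sees $c_t$ and $f(x_t)_{c_t}$ plus $\mathcal N(0,\sigma^2)$ noise.

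Let $\mu_{t-1}(x)$ and $\sigma_{t-1}(x)$ be the vectors of posterior means and standard deviations. The regret is

$$\mathrm{BayesRegret}(T):=\sum_{t=1}^T\mathbb E\big[\max_xg(f(x))-g(f(x_t))\big].$$

**Algorithm 1** UCB-BOCU-2 (Tay et al., 2024, Appendix C.2). Given widths $b_t$, in each round $t$:

1. Set $u_t(x):=\mu_{t-1}(x)+\sqrt{b_t}\,\sigma_{t-1}(x)$.
2. Choose $x_t\in\arg\max_xg(u_t(x))$, breaking ties by a fixed rule.
3. Observe the context and reward, and update the posterior.

### 4.1 Theoretical Analysis

Let $\gamma_T$ be the maximum information gain (Srinivas et al., 2010), $A_1:=1/\ln(1+\sigma^{-2})$, and $p_{\min}:=\min_ip_i^*$.

**Theorem 4.1.** *Let $d$ be an IPM, a transport cost, or a regular $\phi$-divergence.*

1. *If $g$ is monotone and $b_t=2\ln(|\mathcal X|nt^2)$, then*
$$\mathrm{BayesRegret}(T)\le\alpha\Big(\sqrt{8A_1Tb_T\gamma_T/p_{\min}}+3\Big).$$
2. *If $g$ is not monotone, there is a $p^*\in\Delta^\circ$ with the following property. For $|\mathcal X|=2$, every positive definite $K$, and every nondecreasing sequence $b_t\to\infty$ with $b_t=o(t)$,*
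$$\liminf_{T\to\infty}\mathrm{BayesRegret}(T)/T>0 .$$
3. *If $g(w)<0$ for some $w\succ0$, then every $p^*\in\Delta^\circ$ has this property.*

**Source of the linear regret.** Growing widths normally force a neglected decision to be revisited. Under a non-monotone objective, a larger confidence bonus can lower a decision's score. The best decision then reaches a sample size of order $b_t$ at which it looks worse than its rival, and it stays at that order.

**Scope of the assumptions.** Part 1 follows the standard UCB argument and does not require $p^*\in\mathcal U_\epsilon$. The distribution in part 2 may lie outside $\mathcal U_\epsilon$. Part 3 allows any distribution, including $p^*=p$, and covers every nonzero objective with $\alpha=0$.

## 5 Examples

In the three-context examples, $p$ is uniform and the rewards are sorted as $f_1\le f_2\le f_3$. We take $\alpha=1$.

**Total variation.** For $\epsilon=1$, we have $v=\frac56f_1+\frac16f_2$ and $\delta=-\frac12(f_2-f_1)$. Hence

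$$g(f)=f_1+\big(\tfrac16-\tfrac\beta2\big)(f_2-f_1).$$

For $\beta\le\frac13$ this is the DRO objective with margin $1+\beta$. For $\beta>\frac13$ it is neither monotone nor concave.

For general $n$ and $p$, suppose that $\mathcal U_\epsilon\ne\Delta$ and $\beta>2\max_ip_i$. Add contexts to a set $S$ one at a time, omitting a least likely one, until $2p(S)>\epsilon$. Then $g(\mathbf 1_S)=p(S)-(\epsilon+\beta)/2<0$, so Theorem 4.1(3) applies to $\mathbf 1_S$ plus a small constant. This includes the TV version of the objective GEN tested by Tay et al., which has $\beta=1$ and $64$ contexts.

**Pearson $\chi^2$.** Here $B$ is a squared Euclidean norm, so $d_\epsilon=2\sqrt{\epsilon d}-\epsilon$ outside $\mathcal U_\epsilon$. The monotone hull is therefore the $\chi^2$ DRO objective with margin $\epsilon+\beta+\beta^2/(4\epsilon)$.

**An irregular divergence.** Let $\phi(t)=|t-1|+4(t-\frac54)_+$, $\epsilon=\frac16$, and $\beta=\frac12$. The likelihood ratio $(\frac54,1,\frac34)$ has divergence $\epsilon$. It satisfies the optimality conditions with multiplier $\lambda$ exactly when $2\lambda\le f_3-f_1\le6\lambda$ and $f_3-f_2\le2\lambda$. Since $-\delta$ is the smallest multiplier,

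$$g(f)=\tfrac1{12}\min\{5f_1+7f_2,\ 6f_1+4f_2+2f_3\}.$$

This function is monotone. It is not concave, because $g(0,2,10)=g(2,0,10)=\frac76$ while $g(1,1,10)=1$. So Theorem 3.1 does not extend to all $\phi$-divergences.

## 6 Conclusion

For IPMs, transport costs and regular $\phi$-divergences, adding the margin derivative to the DRO value either gives another DRO objective or creates a preference for dominated decisions. The same alternative determines whether plug-in optimism is reliable. We have not computed the monotone hull for non-metric transport costs, nor identified all $\phi$ for which Theorem 3.1 holds.

## References

P. Artzner, F. Delbaen, J.-M. Eber, and D. Heath. Coherent measures of risk. *Mathematical Finance*, 9(3), 1999.

H. H. Bauschke, X. Wang, J. Ye, and X. Yuan. Bregman distances and Chebyshev sets. *Journal of Approximation Theory*, 159(1), 2009.

E. Dekel. Asset demands without the independence axiom. *Econometrica*, 57(1), 1989.

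D. Filipović and M. Kupper. Monotone and cash-invariant convex functions and hulls. *Insurance: Mathematics and Economics*, 41(1), 2007.

J. Gotoh, M. J. Kim, and A. E. B. Lim. Worst-case sensitivity. arXiv:2010.10794, 2020.

J. Gotoh, M. J. Kim, and A. E. B. Lim. Robustness measures in distributionally robust optimization. arXiv:2507.11350, 2025.

X. Han, R. Wang, and Q. Wu. Monotonic mean-deviation risk measures. arXiv:2312.01034, 2023.

H. Husain. Distributional robustness with IPMs and links to regularization and GANs. In *Proc. NeurIPS*, 2020.

Y. Inatsu. Bayesian optimization of robustness measures under input uncertainty: A randomized Gaussian process upper confidence bound approach. arXiv:2504.03172, 2025.

J. Kirschner, I. Bogunovic, S. Jegelka, and A. Krause. Distributionally robust Bayesian optimization. In *Proc. AISTATS*, 2020.

F. Maccheroni, M. Marinacci, A. Rustichini, and M. Taboga. Portfolio selection with monotone mean-variance preferences. *Mathematical Finance*, 19(3), 2009.

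Q. P. Nguyen, Z. Dai, B. K. H. Low, and P. Jaillet. Value-at-risk optimization with Gaussian processes. In *Proc. ICML*, 2021.

W. Ogryczak and A. Ruszczyński. From stochastic dominance to mean-risk models: Semideviations as risk measures. *European Journal of Operational Research*, 116(1), 1999.

R. T. Rockafellar, S. Uryasev, and M. Zabarankin. Generalized deviations in risk analysis. *Finance and Stochastics*, 10(1), 2006.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4), 2014.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *Proc. ICML*, 2010.

S. S. Tay, C. S. Foo, D. Urano, R. C. X. Leong, and B. K. H. Low. A unified framework for Bayesian optimization under contextual uncertainty. In *Proc. ICLR*, 2024.

S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance*, 16(2), 2006.

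J.-J. Zhu, W. Jitkrittum, M. Diehl, and B. Schölkopf. Kernel distributionally robust optimization. In *Proc. AISTATS*, 2021.

# A Proofs

### A.1 Proof of Theorem 3.1

DRO objectives are monotone. Conversely, a monotone $g$ equals $\bar g$, so the claims for IPMs and regular $\phi$-divergences follow from Theorem 3.2. It remains to treat a transport cost.

For $\lambda>0$,

$$\min_{s\ge0}\{v(f,s)+\lambda s\}=\sum_ip_i\min_k(f_k+\lambda C_{ik}).\tag{2}$$

Call a map $\psi:[n]\to[n]$ *optimal for $(f,\lambda)$* if each $\psi(i)$ attains the inner minimum. Its *cost* is $\sum_ip_iC_{i\psi(i)}$. A transport plan attains the right side of (2) exactly when it is a mixture of optimal maps. Hence the minimizers $s$ in (2) form the interval spanned by the costs of the optimal maps.

As the value of a linear program, $v(f,\cdot)$ is piecewise linear. At a kink $s>0$, take $-\lambda$ strictly between the two slopes. Then $s$ is the only minimizer in (2), so all optimal maps have cost $s$. In particular, all kinks lie in a finite set that does not depend on $f$.

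If no $v(f,\cdot)$ has a kink in $(\epsilon,\epsilon+\beta)$, then $g=v(\cdot,\epsilon+\beta)$. Otherwise let $s$ be the smallest such kink over all $f$. We show that $g$ is not monotone. Every $v(h,\cdot)$ is affine on $[\epsilon,s]$, so

$$g(h)=v(h,s)+(\epsilon+\beta-s)\,\delta(h,\epsilon)\quad\text{for all }h.\tag{3}$$

Take $(f,\lambda)$ whose optimal maps all have cost $s$, and fix one such map $\psi$. Put $m_i:=f_{\psi(i)}+\lambda C_{i\psi(i)}$. Since $s>0$, some index is moved by $\psi$. Let $j$ be a moved index with the largest value $m_j=:M$. Define

$$h_k:=\min(f_k,M),\qquad h'_k:=\begin{cases}h_k&\text{if }\psi(k)=k,\\ f_k&\text{otherwise.}\end{cases}$$

Then $h\preceq h'\preceq f$. For all $i$ and $k$,

$$h_k+\lambda C_{ik}\ge\min(m_i,M)\ge h'_{\psi(i)}+\lambda C_{i\psi(i)}.$$

The second inequality uses $m_i=f_i$ if $i$ is fixed, and $m_i\le M$ if $i$ is moved. So for both $h$ and $h'$ the inner minimum in (2) is $\min(m_i,M)$, and $\psi$ is optimal. It follows that $v(h,s)=v(h',s)$.

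Since $f_j\ge m_j$, we have $h_j=M$. For $h$ it is therefore also optimal to leave $j$ in place, which costs less than $s$. Hence $v(h,\cdot)$ has slope $-\lambda$ just to the left of $s$, and $\delta(h,\epsilon)=-\lambda$.

Now let $k$ attain the inner minimum for $h'$ at index $i$. If $h'_k=f_k$, then $f_k+\lambda C_{ik}\le m_i$, so $k$ is optimal for $f$. Otherwise $\psi(k)=k$ and $M+\lambda C_{ik}\le M$, so $k=i=\psi(i)$. Thus every optimal map for $h'$ is optimal for $f$ and has cost $s$. Hence $\delta(h',\epsilon)<-\lambda$.

By (3), $g(h')<g(h)$, although $h'\succeq h$. □

### A.2 Proof of Theorem 3.2

Write $R:=\epsilon+\beta$, and let $\bar v(f)$ denote the right side of (1).

**Lemma A.1.** *For $\ell\in\mathcal L$, $\lambda\ge0$ and $\nu\in\mathbb R$, we have $g(\nu\mathbf 1-\lambda\ell)\ge\nu-\lambda R$. Moreover, $g\le\bar v$.*

*Proof.* Let $\ell$ support $d$ at $\rho\in\mathcal U_\epsilon$, and put $h=\nu\mathbf 1-\lambda\ell$. The convex function $s\mapsto v(h,s)+\lambda s$ is at least $\nu$, with equality at $s=d(\rho)\le\epsilon$. Hence $v(h,\epsilon)\ge\nu-\lambda\epsilon$ and $\delta(h,\epsilon)\ge-\lambda$. This proves the first claim.

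Given $f$, put $\lambda=-\delta(f,\epsilon)$ and $\nu=v(f,\epsilon)+\lambda\epsilon$. If $\lambda=0$, then $g(f)=\min_if_i\le\bar v(f)$. Otherwise, convexity of $v(f,\cdot)$ gives

$$q^\top f+\lambda d(q)\ge\nu\quad\text{for all }q\in\Delta.\tag{4}$$

A minimizer $\rho$ defining $v(f,\epsilon)$ must therefore have $d(\rho)=\epsilon$ and attain equality in (4). So $\ell:=(\nu\mathbf 1-f)/\lambda$ lies in $\mathcal L$. If $d_\epsilon(q)\le R$, then $q^\top f=\nu-\lambda\ell^\top q\ge\nu-\lambda R=g(f)$. □

The next lemma contains the main step. Relating convexity to the uniqueness of Bregman projections is a known idea (Bauschke et al., 2009). The task here is to prove uniqueness, since $B(q,\cdot)$ need not be convex.

**Lemma A.2.** *Let $d$ be an IPM or a regular $\phi$-divergence. Then $d_\epsilon$ is as stated in Theorem 3.2. Every vector that supports $d_\epsilon$ at some $q\in\Delta^\circ$ also supports $d$ at some $\rho\in\mathcal U_\epsilon\cap\Delta^\circ$. For an IPM, one can take $\rho=p$.*

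*Proof.* Let $d$ be an IPM, and let $\ell$ support $d$ at $q\in\Delta^\circ\setminus\{p\}$. The segment from $p$ to $q$ extends beyond $q$ within $\Delta$, and $d$ is affine on the extended segment. So $\ell$ agrees with $d$ on all of it and supports $d$ at $p$. Hence $d_\epsilon=d$ on $\Delta^\circ$. Both functions are convex and lower semicontinuous, so they agree on $\Delta$.

Now let $\phi$ be regular. Fix $q\in\Delta^\circ$, and put $r_i=q_i/p_i$ and $I=[\min_ir_i,\max_ir_i]$. For $\rho\in\mathcal U_\epsilon$ with $t_i=\rho_i/p_i$, define

$$\Psi(\rho):=\sum_ip_i\big[\phi(t_i)+\phi'(t_i)(r_i-t_i)\big].$$

A term with $t_i=0$ is read as a limit, possibly $-\infty$. The quantity $\Psi(\rho)$ is $d(\rho)$ plus the directional derivative of $d$ at $\rho$ toward $q$. Hence $\ell^\top q\le\Psi(\rho)$ for any $\ell$ supporting $d$ at $\rho$. For $\rho\in\Delta^\circ$ there is a unique such vector $\ell_\rho$. It is continuous in $\rho$, and $\ell_\rho^\top q=\Psi(\rho)=d(q)-B(q,\rho)$.

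*Claim: $\Psi$ has a unique maximizer $\rho(q)$ on $\mathcal U_\epsilon$, and its ratios $t_i$ lie in $I$.*

If $d(q)\le\epsilon$, strict convexity gives $\rho(q)=q$. Suppose $d(q)>\epsilon$. For $\tau>0$ and $a\in I$, set

$$L_i(t):=\phi(t)+\phi'(t)(r_i-t)-\tau\big(\phi(t)-\phi'(a)t\big).$$

Then

$$L_i'(t)=\phi''(t)\big(r_i-F(t)\big),\qquad F(t):=t\big(1+\tau J_a(t)\big).$$

By regularity, $F$ is nonpositive on a possibly empty initial interval and strictly increasing afterwards. Also $F(a)=a$, and $F(r_i)-r_i$ has the sign of $r_i-a$. So $F(t)=r_i$ has a unique solution $t_i(\tau,a)$, which lies between $a$ and $r_i$. The function $L_i$ strictly increases before this point and strictly decreases after it.

By uniqueness and compactness, $t_i$ is continuous in $(\tau,a)$. It is strictly increasing in $a$, because $J_a(t)$ is strictly decreasing in $a$. The sum $\sum_ip_it_i$ is at most $1$ at the left end of $I$ and at least $1$ at the right end. So a unique $a(\tau)$ makes this sum equal to $1$, and $a(\tau)$ is continuous.

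Along this curve, $\tau t_iJ_a(t_i)=r_i-t_i$. As $\tau\to0$ we get $t_i\to r_i$. As $\tau\to\infty$ we get $t_i-a\to0$, and hence $t_i\to1$. Some $\tau$ therefore gives a distribution $\rho=(p_it_i)_i$ with $d(\rho)=\epsilon$. For any other $\rho'\in\mathcal U_\epsilon$, summing the functions $L_i$ with weights $p_i$ gives

$$\Psi(\rho')-\tau d(\rho')<\Psi(\rho)-\tau\epsilon .$$

Thus $\Psi(\rho')<\Psi(\rho)$, which proves the claim.

It follows that $d_\epsilon(q)=\ell_{\rho(q)}^\top q$, which is the stated formula. The map $q\mapsto\rho(q)$ is continuous on $\Delta^\circ$. Indeed, if $q_m\to q$, the points $\rho(q_m)$ stay in a compact subset of $\Delta^\circ$. Since $d_\epsilon$ is continuous on $\Delta^\circ$, each limit point maximizes $\Psi$ and so equals $\rho(q)$.

Finally, let $\ell$ support $d_\epsilon$ at $q$. For $\mathbf 1^\top z=0$ and small $s>0$, monotonicity of subgradients gives $(\ell_{\rho(q+sz)}-\ell)^\top z\ge0$. Letting $s\to0$ shows that $\ell_{\rho(q)}-\ell$ is a multiple of $\mathbf 1$. Its inner product with $q$ is zero, so $\ell=\ell_{\rho(q)}$. □

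*Proof of the theorem.* Since $\bar v$ is monotone, Lemma A.1 gives $\bar g\le\bar v$. For the reverse inequality, fix $\eta>0$. Let $q$ minimize $q^\top f-\eta\sum_i\ln q_i$ over $\{q\in\Delta^\circ:d_\epsilon(q)\le R\}$, and put $h_i:=f_i-\eta/q_i$.

Slater's condition holds at $p$. Hence there is $\lambda\ge0$, with $\lambda(d_\epsilon(q)-R)=0$, such that $q$ minimizes $q'\mapsto h^\top q'+\lambda d_\epsilon(q')$ on $\Delta$. The minimum value is $\nu:=h^\top q+\lambda R$.

If $\lambda>0$, then $\ell:=(\nu\mathbf 1-h)/\lambda$ supports $d_\epsilon$ at $q$, so $\ell\in\mathcal L$ by Lemma A.2. If $\lambda=0$, then $h=\nu\mathbf 1$ because $q\in\Delta^\circ$, and we take $\ell=0\in\mathcal L$. In both cases Lemma A.1 gives

$$h=\nu\mathbf 1-\lambda\ell\prec f,\qquad g(h)\ge\nu-\lambda R=q^\top f-n\eta\ge\bar v(f)-n\eta .\tag{5}$$

Let $\eta\to0$. □

### A.3 Proof of Theorem 3.3

We compare an average of rewards with a mixture of their laws, a device familiar from Dekel (1989) and Weber (2006). The hypothesis implies monotonicity, so it suffices to prove $g(f^1+f^2)\ge g(f^1)+g(f^2)$.

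Let $\lambda_k=-\delta(f^k,\epsilon)$. If some $\lambda_k=0$, then $g(f^k)=\min_if_i^k$, and monotonicity gives the inequality. Otherwise put $z^k=f^k/\lambda_k$. By (4), a worst-case likelihood ratio $r^k$ satisfies $\mathbb E_p\phi(r^k)=\epsilon$ and minimizes $\mathbb E_p[rz^k+\phi(r)]$ subject to $r\succeq0$ and $\mathbb E_pr=1$.

The equality constraint has a Lagrange multiplier, because $r=\mathbf 1$ is interior to the domain. Adding a constant to $f^k$ does not affect the inequality to be proved, so we may take this multiplier to be zero. Then each $r_i^k$ minimizes $tz_i^k+\phi(t)$ over $t\ge0$.

Let $w_k=\lambda_k/(\lambda_1+\lambda_2)$. On the space $\{1,2\}\times[n]$ with probabilities $w_kp_i$, define $Z(k,i)=z_i^k$ and $r(k,i)=r_i^k$. Then $\mathbb Er=1$ and $\mathbb E\phi(r)=\epsilon$. Pointwise minimality gives $v(Z,s)\ge\mathbb E[rZ]+\epsilon-s$, with equality at $s=\epsilon$. Therefore

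$$g(Z)\ge\mathbb E[rZ]-\beta=w_1g(z^1)+w_2g(z^2).$$

By Jensen's inequality, $w_1z^1+w_2z^2$ dominates $Z$ in the second-order sense. So $g(w_1z^1+w_2z^2)\ge g(Z)$. Multiplying by $\lambda_1+\lambda_2$ completes the proof. □

### A.4 Proof of Proposition 3.4

By Theorem 3.1 and convexity, $g$ is monotone exactly when every $v(f,\cdot)$ is affine on $[\epsilon,\epsilon+\beta]$.

*Part 1.* TV is the transport cost with $C_{ij}=2$ for $i\ne j$. By Appendix A.1, each kink equals $2p(S)$, where $S$ is the set moved by an optimal map. A minimizer of $f$ is never moved, so $S\ne[n]$. Conversely, for nonempty $S\subsetneq[n]$, the function $v(\mathbf 1_S,s)=(p(S)-s/2)_+$ has a kink at $2p(S)$.

*Part 2.* For $s\le R_-$, the set $\mathcal U_s$ is a full norm ball, so $v$ is affine in $s$. For $s\ge R_+$, we have $\mathcal U_s=\Delta$. This proves sufficiency.

Suppose neither condition holds. The boundary of $\Delta$ is connected, so it contains a point $q$ with $s:=d(q)\in(\epsilon,\epsilon+\beta)$. If every $v(f,\cdot)$ were affine on $[\epsilon,\epsilon+\beta]$, comparing support functions would give $\mathcal U_s=\frac12(\mathcal U_{s-\eta}+\mathcal U_{s+\eta})$ for small $\eta>0$. Write $q=\frac12(q^-+q^+)$ accordingly. Equality holds in the triangle inequality, so strict convexity forces $q^+=p+\frac{s+\eta}{s}(q-p)$. This vector is negative wherever $q$ vanishes, a contradiction. □

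### A.5 Proof of Theorem 3.5

*Necessity.* Take $p=(\pi,1-\pi)$ and $f=(1,0)$. Monotonicity requires $g(f)\ge0$. Here $v(f,s)=\min\{x\in[0,\pi]:D_\pi(x)\le s\}$, where

$$D_\pi(x):=\pi\,\phi\Big(\frac x\pi\Big)+(1-\pi)\,\phi\Big(\frac{1-x}{1-\pi}\Big).$$

Suppose $\phi(0)<\infty$. As $\pi$ runs over $(0,1)$, the value $D_\pi(0)$ varies continuously from $0$ to $\phi(0)+\lim_{t\to\infty}\phi(t)/t$. Choose $\pi$ with $s_0:=D_\pi(0)\in(\epsilon,\epsilon+\beta)$. Then $v(f,s_0)=0<v(f,\epsilon)$. Convexity gives $\delta(f,\epsilon)\le-v(f,\epsilon)/(s_0-\epsilon)$, so $g(f)<0$. Thus no $\beta>0$ is admissible.

Suppose $\phi(0)=\infty$. For each small $t>0$, continuity gives $\pi\le\epsilon/\phi(t)\le\frac12$ with $D_\pi(\pi t)=\epsilon$. Then $v(f,\epsilon)=\pi t$, and $\delta(f,\epsilon)$ is the reciprocal of the left derivative of $D_\pi$ at $\pi t$. That derivative has absolute value at most $|\phi'_-(t)|+\phi'_+(2)$. So $g(f)\ge0$ implies

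$$\beta\le\frac{\epsilon\,t\,\big(|\phi'_-(t)|+\phi'_+(2)\big)}{\phi(t)} .$$

Take the lower limit as $t\downarrow0$.

*Sufficiency.* Let $f$ be nonconstant and $s>0$. The worst-case likelihood ratio $r$ is characterized by

$$r_i^{-\kappa-1}=a+bf_i\ \ (b>0),\qquad\mathbb E_pr=1,\qquad\mathbb E_pr^{-\kappa}=1+s .$$

To first order, varying $(a,b)$ moves $r$ in the span of $r$ and $r^{\kappa+2}$. Let $M:=\mathbb E_pr^{\kappa+2}\ge1$. In this basis the Jacobian of the two constraints has rows $(1,M)$ and $-\kappa(1+s,1)$, so it is invertible. Hence $r$ is smooth in $(f,s)$, and

$$\partial_sr=\theta\Big(\frac{r^{\kappa+2}}M-r\Big),\qquad\theta=\frac1{\kappa(1+s-1/M)}\le\frac1{\kappa s}.$$

Since $\partial v/\partial f_i=p_ir_i$, at $s=\epsilon$ we obtain

$$\frac{\partial g}{\partial f_i}=p_i\Big[(1-\beta\theta)\,r_i+\beta\theta\,\frac{r_i^{\kappa+2}}M\Big].$$

This is nonnegative when $\beta\le\kappa\epsilon$. By Facts 1 and 3, $g$ is continuous at constant vectors. A segment either consists of constant vectors or contains at most one, so $g$ is monotone. □

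### A.6 Proof of Theorem 4.1

**Part 1.** The argument follows Srinivas et al. (2010) and Russo & Van Roy (2014). Monotonicity and Fact 1 give $g(y)-g(y')\le\alpha\max_i(y_i-y_i')$. Let

$$E_t:=\max_{x,i}\big(|f(x)_i-\mu_{t-1}(x)_i|-\sqrt{b_t}\,\sigma_{t-1}(x)_i\big)_+ .$$

Gaussian integration gives $\mathbb EE_t\le|\mathcal X|n\sqrt{2/\pi}\,e^{-b_t/2}=\sqrt{2/\pi}\,t^{-2}$. By the choice of $x_t$, the regret in round $t$ is at most

$$2\alpha E_t+2\alpha\sqrt{b_t}\max_i\sigma_{t-1}(x_t)_i .$$

The first terms sum to at most $3\alpha$ in expectation. Since $c_t$ is independent of $x_t$ and the past,

$$\mathbb E\sum_{t\le T}\max_i\sigma_{t-1}(x_t)_i^2\le\frac1{p_{\min}}\mathbb E\sum_{t\le T}\sigma_{t-1}(x_t)_{c_t}^2\le\frac{2A_1\gamma_T}{p_{\min}} .$$

The last step is the variance-sum bound of Srinivas et al. (2010, Lemmas 5.3 and 5.4). The Cauchy–Schwarz inequality gives the result.

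**Parts 2 and 3.** We construct open balls $A,Z\subset\mathbb R^n$ with $\inf_Ag>\sup_Zg$. We then find an event of positive probability on which one decision has its reward vector in $A$, the other has its reward vector in $Z$, and the first is chosen $o(T)$ times. This suffices because regret is nonnegative.

*Step 1: The balls.* In part 3, take small balls $A$ and $Z$ around $0$ and $w$, using Facts 2 and 3. If $\alpha=0$, a non-monotone $g$ takes a negative value and ignores added constants, so part 3 applies. In part 2 we may therefore assume $\alpha=1$.

For part 2, we claim that there are a continuity point $a$ of $g$ and a vector $w\succ0$ with $g(a+w)<g(a)$. For a transport cost, or an IPM with $\epsilon=0$, all functions $v(f,\cdot)$ are affine on a common interval to the right of $\epsilon$. Then $g$ is continuous and the claim is immediate.

In the other cases, choose $y$ with $\bar g(y)>g(y)$. By (5), there is $h=\nu\mathbf 1-\lambda\ell\prec y$ with $\nu-\lambda(\epsilon+\beta)>g(y)$, where $\ell$ supports $d$ at some $\rho\in\mathcal U_\epsilon\cap\Delta^\circ$. We may assume $d(\rho)<\epsilon$. For an IPM we have $\rho=p$. For a regular $\phi$, move $\rho$ slightly toward $p$ and use $\ell_\rho$.

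The proof of Lemma A.1 now shows that the *left* derivative of $v(h,\cdot)$ at $\epsilon$ is at least $-\lambda$. That derivative is lower semicontinuous in $h$, being a supremum of difference quotients, and it is at most $\delta$. Hence $g>g(y)$ near $h$. The continuity points of an upper semicontinuous function are dense, which proves the claim with $w=y-a$.

Choose $z=a-c\mathbf 1$ with small $c>0$, and a number $\theta$ with $g(a+w)<\theta<g(z)<g(a)$. Take balls $A$ and $Z$ around $a$ and $z$ so small that:

- $\inf_Ag>\sup_Zg$;
- $g<\theta$ on a neighborhood of $\overline A+w$;
- $g>\theta$ on a neighborhood of $\overline Z$.

Set $L:=\sigma^2\sum_jw_j^{-2}$ and $p_j^*:=\sigma^2/(Lw_j^2)$.

*Step 2: The posterior.* Let $N_{xj}$ and $\bar y_{xj}$ be the observation counts and sample means. Put $D=\operatorname{diag}(N_{xj})$ and $C_0=\sigma^2\|K^{-1}\|_{\infty\to\infty}$. The posterior precision is $K^{-1}+\sigma^{-2}D$. If all counts are at least $2C_0$, the identity $\mu-\bar y=-\sigma^2D^{-1}K^{-1}\mu$ gives $\|\mu\|_\infty\le2\|\bar y\|_\infty$. Therefore

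$$|\mu_{t-1}(x)_j-\bar y_{xj}|\le\frac{2C_0\|\bar y\|_\infty}{N_{xj}},\qquad\frac{\sigma^2}{N_{xj}+C_0}\le\sigma_{t-1}(x)_j^2\le\frac{\sigma^2}{N_{xj}}.\tag{6}$$

There is a context $i$ whose unit vector satisfies $g(-e_i)<0$. If $\alpha>0$, any context works. If $\alpha=0$, then $g\not\equiv0$ implies that some $e_i\notin\mathcal U_\epsilon$, and Fact 4 applies. By Facts 2 and 3, we can fix $n_0\ge2C_0$ such that

$$g(y)<g(y')\quad\text{whenever }\|y+e_i\|_\infty\le\frac{3C_0}{n_0}\text{ and }\|y'\|_\infty\le\frac{3C_0}{n_0}.\tag{7}$$

*Step 3: Early abandonment.* Suppose first that, almost surely, some decision-context pair is observed fewer than $n_0$ times. A decision chosen infinitely often almost surely meets every context infinitely often. So almost surely one decision is eventually abandoned.

After relabeling, there is then a time $t_1$ such that the event $\{f(2)\in Z,\ x_t=2\text{ for all }t>t_1\}$ has positive probability. This event is determined by the first $t_1$ observations, by $f(2)$, and by the later contexts and noises. Given these, $f(1)$ is a nondegenerate Gaussian and lies in $A$ with positive probability. This finishes the proof in this case.

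*Step 4: One outlier.* Otherwise there are a time $t_1$ and an event of positive probability on which the following hold. After $t_1$ rounds the counts take fixed values, all at least $n_0$. The observations so far are bounded by a constant. Finally, $f(1)\in A$ and $f(2)\in Z$, which is possible because the posterior has full support.

After $t_1$, let each decision draw its contexts and noises from its own i.i.d. sequence. For finitely many initial terms of the sequence of decision 1, we will prescribe the contexts and confine the noises to intervals. This preserves positive probability.

By the strong law and Egorov's theorem, we may confine all remaining terms to a set of positive probability with two properties. The running context frequencies converge uniformly to $p^*$. The per-context noise averages are uniformly bounded and converge uniformly to $0$. This set does not depend on the parameter $M$ introduced next. All asymptotic notation below refers to $M\to\infty$, uniformly over the event and the rounds in question.

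Call an observation of decision 1 an *outlier* if its context is $i$ and its noise is within $1$ of $-MN_{1i}$, where the count includes this observation. Suppose all earlier prescribed noises lie in $[-1,1]$. From the outlier until decision 1 is next chosen, $\bar y_{1\cdot}=-Me_i+O(1)$ and $\bar y_{2\cdot}=O(1)$.

If also $b_t\le M^{3/2}$, then (6) places $u_t(1)/M$ and $u_t(2)/M$ within $2C_0/n_0+o(1)$ of $-e_i$ and $0$, respectively. By (7), for large $M$, *decision 1 is not chosen after the outlier as long as $b_t\le M^{3/2}$.*

*Step 5: Part 2.* Prescribe that the next observation of decision 1 is an outlier. Let $N(t)$ be the number of times decision 1 is chosen before round $t$. We claim that, for large $M$,

$$N(t)\le\lceil Lb_t\rceil\quad\text{whenever }b_t>M^{3/2}.$$

In the first such round, Step 4 gives $N(t)\le t_1+1$. Since $b_t$ is nondecreasing, it remains to show that decision 2 is chosen whenever $N(t)=\lceil Lb_t\rceil$.

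In such rounds $M/N(t)=o(1)$ and $N(t)/t=o(1)$. Hence $\bar y=f+o(1)$, $N_{1j}=(1+o(1))p_j^*Lb_t$, and $N_{2j}=(1+o(1))p_j^*t$. By (6) and the definition of $p^*$,

$$u_t(1)=f(1)+w+o(1),\qquad u_t(2)=f(2)+o(1).$$

So $g(u_t(1))<\theta<g(u_t(2))$, which proves the claim. Fixing a large $M$, decision 1 is chosen at most $\lceil Lb_T\rceil+1$ times in the first $T$ rounds for all large $T$. This is sublinear in $T$.

*Step 6: Part 3.* Let $W$ be a ball around $w$ with $\sup_Wg<0$, and fix a large constant $H$. Prescribe the next contexts of decision 1 so that its counts become $N_{1j}=\lceil H/w_j^2\rceil$, with the last two contexts equal to $i$. Make the first of these two observations an outlier. Confine the noise of the second to the negative of the outlier's noise interval, and the other prescribed noises to $[-1,1]$.

By Step 4, the last prescribed observation can occur only when $b_t>M^{3/2}$. If it never occurs, we are done. After it occurs, all sample means are $O(1)$. By (6), if $H$ and then $M$ are large enough,

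$$\frac{\sqrt H}{\sigma\sqrt{b_t}}\,u_t(1)\in W .$$

Decision 2 has been chosen in all but $O(1)$ rounds, so $u_t(2)/\sqrt{b_t}=o(1)$. Homogeneity and Fact 3 give $g(u_t(1))<g(u_t(2))$. By induction, decision 1 is never chosen again. □
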